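# A short proof of stability for truncated optimal filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a state space model with positive bounded potentials, uniformly Lipschitz conditional means, and transition densities that have a uniform upper bound and a positive radial lower bound. Crisan, López-Yela and Miguez showed that truncating the potentials to suitably centred, slowly growing balls produces stable filters, which converge to the optimal filter at each time. We give a self-contained proof of this theorem. It rests on one observation: each mixing step places the set of attainable filters inside a scaled copy of the corresponding set for the next starting time. No auxiliary Markov chain or projective metric is needed. We also prove that stable models are dense among all models with bounded potentials, even for a metric that is uniform in time and space. Finally, we recover the approximation of the same authors that is uniform over time, under their tail condition and a normalisation of the potentials that cannot be omitted.

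**Key words.** State space models; filter stability; truncation; total variation.

## 1. Introduction

### 1.1. State space models and truncated filters

Once the observations are fixed, a state space model is a triple $\mathcal S=\{\pi_0,\kappa,g\}$. It consists of the law $\pi_0$ of the initial state, the transition kernels $\kappa_t$ of the signal, and the likelihoods, or potentials, $g_t$. The optimal filter $\pi_t$ is the law of the state at time $t$ given the observations up to that time. The model is *stable* if the filters started from any two priors merge in total variation.

Crisan, López-Yela and Miguez [7] approximate a possibly unstable model by setting $g_t$ to zero outside a ball of radius $nr_t$. Their main theorem [7, Theorem 4.6 and Remark 4.7] concerns a regular class of models and a suitable choice of balls. It says that the truncated model is stable for every $n$ and converges to $\mathcal S$ as $n\to\infty$. We follow the numbering of the arXiv version of [7].

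### 1.2. Stability of the optimal filter

The proof in [7] has two parts. A triangle inequality bounds from below the ratio $\varepsilon_t$ between the infimum and the supremum of the transition density on consecutive balls. The substantial part, that $\sum_t\varepsilon_t=\infty$ implies stability, is quoted from Crisan and Heine [6, Lemma 3.1], who build on [8, 13].

There are three standard routes to such an implication.

- The first uses Hilbert's projective metric, Birkhoff's contraction theorem and a comparison with total variation [1, 3, 10].
- The second reverses time and controls the oscillation of the conditional law of the initial state [5].
- The third, due to Del Moral and Guionnet [8], is the shortest we know and the closest to ours; see also [4, Section 4.3] and [2, Lemma 2.5]. One introduces backward likelihood functions, uses them to build the kernels of the signal conditioned on the observations, represents the filter through those kernels, minorises them, and applies the Doeblin–Dobrushin contraction theorem.

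Other methods do not give the statement needed here. The coupling of two copies of the signal in [9] gains a factor $1-\varepsilon_t^2$ per step, which is insufficient when $\varepsilon_t$ is of order $1/t$, as [7] allows. The stability results of [11, 12] average over the observations, whereas here the observations are fixed and arbitrary.

### 1.3. Contributions

We prove the main theorem of [7] in full, including the part quoted there (Theorem 4.5). The five steps of the third route are replaced by one subtraction of measures. Fix a final time, and let $F_j$ be the set of filters attainable at that time from a start in the $j$th ball at time $j$. We show that

$$
F_{j-1}\subseteq\varepsilon_j\nu_j+(1-\varepsilon_j)F_j
$$

for a single probability measure $\nu_j$. The diameter therefore shrinks by the factor $1-\varepsilon_j$. Because the initial measure is allowed any mass and only the final measure must have mass one, the nonlinear Bayes normalisation plays no role in this step.

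The resulting product bound is known [8]. Subtracting a common component is Doeblin's idea, and studying nested images of a convex set is classical for positive operators and Markov matrices [3, 14]. The triangle inequality on the balls is that of [7, Lemma 4.5]. Our contribution is to make the subtraction directly in the set of attainable filters, so that the conditioned signal never has to be constructed.

Two further results treat the other general claims of [7]. Neither is needed for the main theorem.

1. Stable models are dense among all models with bounded potentials, for the uniform metric of [7, Remark 2.3] (Theorem 5.1). The density argument in [7] uses the regularity assumptions and a weaker topology.
2. Under the hypotheses of the main theorem, the "reshaped" approximations of [7] are stable for every $n$. They converge uniformly over time if the kernels have uniformly bounded Lebesgue densities, the tail condition of [7] holds, and $\inf_t\int g_t\,dx>0$ (Theorem 6.1). The last condition is used but not stated in [7], and Appendix A shows that the conclusion can fail without it.

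### 1.4. Organisation of the paper

Section 2 contains the definitions. The diameter estimate is proved in Section 3 and the main theorem in Section 4. Sections 5 and 6 deal with density and uniform approximation, and Section 7 concludes.

### 1.5. Notation

- The state space $\mathcal X$ is a Borel subset of $\mathbb R^d$. Subsets of $\mathcal X$ and functions on it are Borel, and $\bar C=\mathcal X\setminus C$.
- Measures other than Lebesgue measure are finite and nonnegative. We write $|\alpha|=\alpha(\mathcal X)$, and $\alpha\le\beta$ if $\beta-\alpha$ is a measure. The set of probability measures is $\mathcal P(\mathcal X)$.
- The measure with density $f$ with respect to $\alpha$ is $f\alpha$, and $\kappa_t\alpha=\int\kappa_t(\cdot|x)\,\alpha(dx)$.
- The total variation distance is $D_{tv}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. Diameters refer to this distance.

## 2. State space models and optimal filters

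### 2.1. The prediction-update operator

A model $\mathcal S=\{\pi_0,\kappa,g\}$ consists of $\pi_0\in\mathcal P(\mathcal X)$, Markov kernels $\kappa_t$, and bounded functions $g_t\ge0$, for $t\ge1$. Define the linear, order-preserving maps

$$
Q_t\alpha=g_t\,(\kappa_t\alpha),\qquad Q_{t|j}=Q_tQ_{t-1}\cdots Q_{j+1},
$$

with $Q_{t|t}$ the identity. The prediction-update (PU) operator is $\Phi_t(\mu)=Q_t\mu/|Q_t\mu|$. By linearity, the composition $\Phi_{t|0}=\Phi_t\circ\cdots\circ\Phi_1$ satisfies

$$
\Phi_{t|0}(\mu)=\frac{Q_{t|0}\mu}{|Q_{t|0}\mu|}\tag{2.1}
$$

whenever the denominator is positive. The optimal filter is $\pi_t=\Phi_{t|0}(\pi_0)$, and $\mathfrak M$ is the set of models for which it exists at all times.

To compare normalised measures we use

$$
D_{tv}\Big(\frac{\alpha}{|\alpha|},\frac{\beta}{|\beta|}\Big)\le\frac{|\beta|-|\alpha|}{|\beta|}\qquad\text{if }0\ne\alpha\le\beta.\tag{2.2}
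$$

This holds because $\beta/|\beta|$ is a mixture in which $\alpha/|\alpha|$ has weight $|\alpha|/|\beta|$.

### 2.2. Topologies and stability

Following [7], $\mathcal S^n\to\mathcal S$ in the topology $\mathcal D$ if

- $\pi_0^n\to\pi_0$ and $\kappa^n_t(\cdot|x)\to\kappa_t(\cdot|x)$ in total variation, for all $t$ and $x$;
- $g_t^n(x)\to g_t(x)$ for all $t$ and $x$, and $\sup_{n,t}\|g_t^n\|_\infty<\infty$.

This definition forces $\sup_t\|g_t\|_\infty<\infty$, which we assume whenever $\mathcal D$ is mentioned. A stronger topology is given by the metric

$$
D_{\mathfrak M}(\mathcal S,\mathcal S')=D_{tv}(\pi_0,\pi_0')+\sup_{t,x}D_{tv}\big(\kappa_t(\cdot|x),\kappa'_t(\cdot|x)\big)+\sup_t\|g_t-g'_t\|_\infty .
$$

**Definition 2.1.** A model is *stable* if $D_{tv}(\Phi_{t|0}(\mu),\Phi_{t|0}(\mu'))\to0$ as $t\to\infty$, for all $\mu,\mu'\in\mathcal P(\mathcal X)$.

## 3. Truncated filters

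Truncating a model to sets $C_t$ means replacing $g_t$ by $\mathbf 1_{C_t}g_t$. After this replacement, $Q_t\alpha$ is always concentrated on $C_t$. The next theorem applies to any model with that property.

**Theorem 3.1.** *Suppose that $Q_t\alpha$ is nonzero and concentrated on $C_t$ for all $t\ge1$ and $\alpha\ne0$. Suppose that for each $j$ in a set $J\subseteq\{2,3,\dots\}$ there are a measure $\Lambda_j$ and a number $\varepsilon_j\in[0,1]$ such that*

$$
\varepsilon_j\Lambda_j\le Q_j\delta_x\le\Lambda_j\qquad\text{for all }x\in C_{j-1}.\tag{3.1}
$$

*Then, for all $t\ge1$ and $\mu,\mu'\in\mathcal P(\mathcal X)$,*

$$
D_{tv}\big(\Phi_{t|0}(\mu),\Phi_{t|0}(\mu')\big)\le\prod_{j\in J,\ j\le t}(1-\varepsilon_j).
$$

*In particular, the model is stable if $\sum_{j\in J}\varepsilon_j=\infty$.*

*Proof.* Fix $t$. For $1\le j\le t$ put

$$
F_j=\{Q_{t|j}\alpha:\ \alpha\text{ is a measure concentrated on }C_j\}\cap\mathcal P(\mathcal X).
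$$

Since $Q_{t|j-1}\alpha=Q_{t|j}(Q_j\alpha)$, we have $F_1\subseteq\dots\subseteq F_t$. By (2.1), $F_1$ contains every $\Phi_{t|0}(\mu)$, and clearly $\operatorname{diam}F_t\le1$. It therefore suffices to show that $\operatorname{diam}F_{j-1}\le(1-\varepsilon_j)\operatorname{diam}F_j$ for $j\in J$ with $j\le t$.

Let $z=|Q_{t|j}\Lambda_j|$ and take $\eta=Q_{t|j-1}\alpha\in F_{j-1}$. Integrating (3.1) against $\alpha$ gives

$$
\varepsilon_j|\alpha|\Lambda_j\le Q_j\alpha\le|\alpha|\Lambda_j .
$$

Apply $Q_{t|j}$ to the right inequality and compare masses to get $1\le|\alpha|z$. The left inequality then shows that $\beta=Q_j\alpha-\varepsilon_j\Lambda_j/z$ is a measure. It is concentrated on $C_j$, because $\beta\le Q_j\alpha$. Hence

$$
\eta=\varepsilon_j\nu_j+Q_{t|j}\beta,\qquad\text{where }\nu_j=Q_{t|j}\Lambda_j/z\in\mathcal P(\mathcal X).
$$

The term $Q_{t|j}\beta$ has mass $1-\varepsilon_j$, so it belongs to $(1-\varepsilon_j)F_j$. As $\nu_j$ does not depend on $\eta$, we obtain $F_{j-1}\subseteq\varepsilon_j\nu_j+(1-\varepsilon_j)F_j$. Taking diameters completes the proof. $\square$

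**Remark 3.2.** The criterion quoted in [7, Theorem 3.2] is a special case. Suppose that the transition density with respect to a probability measure $\lambda$ lies between $m_j>0$ and $M_j<\infty$ on $C_j\times C_{j-1}$. Then the truncated model satisfies (3.1) with $\Lambda_j=M_j\mathbf 1_{C_j}g_j\lambda$ and $\varepsilon_j=m_j/M_j$.

## 4. Stable approximate filters

### 4.1. A regular class of models

The class $\mathfrak R$ of [7] consists of the models with positive bounded potentials that satisfy the following three assumptions.

**Assumption 4.1.** The means $a_t(x)=\int x'\,\kappa_t(dx'|x)$ are Lipschitz, with a constant $L_a$ independent of $t$.

**Assumption 4.2.** There is a probability measure $\lambda$ with full support on $\mathcal X$ such that $\kappa_t(dx|x')=\mathsf k_t(x|x')\lambda(dx)$, where

$$
\mathsf k_t(x|x')\ge\mathsf s_t(\|x-a_t(x')\|)
$$

and each $\mathsf s_t:[0,\infty)\to(0,\infty)$ decreases strictly to zero.

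**Assumption 4.3.** There is $K<\infty$ such that $\mathsf k_t\le K$ for all $t$.

### 4.2. Stable approximation on balls

Given centres $\ell_t\in\mathcal X$ and a positive increasing sequence $r_t$, set

$$
C_t^n=\{x\in\mathcal X:\|x-\ell_t\|\le nr_t\},\qquad g_t^n=\mathbf 1_{C_t^n}g_t,\qquad\mathcal S^n=\{\pi_0,\kappa,g^n\}.
$$

A superscript $n$ marks the operators and filters of $\mathcal S^n$. We write $\mathsf s_t^{-1}(v)=\sup\{r:\mathsf s_t(r)\ge v\}$, with $\sup\emptyset=0$. On the range of $\mathsf s_t$ this is the ordinary inverse.

**Assumption 4.4.** There are numbers $\upsilon_t>0$, a set $I\subseteq\{2,3,\dots\}$ and a constant $L<\infty$ such that

$$
\lim_{t\to\infty}\frac{\mathsf s_t^{-1}(\upsilon_t)}{r_t}=\infty,\qquad\sum_{t\in I}\upsilon_t=\infty,\qquad\|\ell_t-a_t(\ell_{t-1})\|\le Lr_t\quad(t\in I).
$$

The balls of [7, Section 4.2] satisfy this assumption. There, $I$ has positive lower density and $\upsilon_t$ has a divergent sum over every such set. The last bound appears there with the constant $nL$, which we have renamed $L$.

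**Theorem 4.5 (Crisan, López-Yela and Miguez).** *Let $\mathcal S\in\mathfrak R$ and let the balls satisfy Assumption 4.4. Then:*

*(i) $\mathcal S^n$ is stable for every $n\ge1$;*

*(ii) as $n\to\infty$, $\mathcal S^n\to\mathcal S$ in $\mathcal D$, and $D_{tv}(\pi_t^n,\pi_t)\to0$ for every $t$.*

*Proof.* (i) Fix $n$. Since $g_t>0$, $\mathsf k_t>0$ and $\lambda(C_t^n)>0$, the measure $Q_t^n\alpha$ is nonzero whenever $\alpha\ne0$. For $t\in I$, $x\in C_t^n$ and $x'\in C_{t-1}^n$,

$$
\begin{aligned}
\|x-a_t(x')\|&\le\|x-\ell_t\|+\|\ell_t-a_t(\ell_{t-1})\|+\|a_t(\ell_{t-1})-a_t(x')\|\\
&\le(n+L+nL_a)\,r_t .
\end{aligned}
$$

The last quantity is smaller than $\mathsf s_t^{-1}(\upsilon_t)$ for all $t$ in a set $J\subseteq I$ with $I\setminus J$ finite. For $t\in J$ we thus have $\upsilon_t\le\mathsf k_t(x|x')\le K$. This gives (3.1) with $\Lambda_t=Kg_t^n\lambda$ and $\varepsilon_t=\upsilon_t/K$. Since $\sum_{t\in J}\varepsilon_t=\infty$, Theorem 3.1 yields stability.

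(ii) We have $g_t^n\uparrow g_t$ pointwise, which gives convergence in $\mathcal D$. Moreover $Q^n_{t|0}\pi_0\le Q_{t|0}\pi_0$. If $X$ is the Markov chain with initial law $\pi_0$ and kernels $\kappa_t$, monotone convergence gives

$$
|Q^n_{t|0}\pi_0|=\mathbb E\prod_{j=1}^tg_j^n(X_j)\ \uparrow\ \mathbb E\prod_{j=1}^tg_j(X_j)=|Q_{t|0}\pi_0|.
$$

Now apply (2.2). $\square$

## 5. Density of stable models

In [7], the density of stable models for $\mathcal D$ is deduced from the main theorem. It can also be seen directly, on all of $\mathfrak M$. Add $1/n$ to every potential and replace $\kappa_{n+1}(\cdot|x)$ by $\pi_0$ for every $x$. These models converge to $\mathcal S$ in $\mathcal D$, and their filters do not depend on the prior from time $n+1$ onwards.

That construction works because $\mathcal D$ looks at one time at once. Density also holds for the uniform metric.

**Theorem 5.1.** *For every $\mathcal S\in\mathfrak M$ and $h\in(0,1)$ there is $\mathcal S'\in\mathfrak M$ such that $D_{\mathfrak M}(\mathcal S,\mathcal S')\le2h$ and*

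$$
D_{tv}\big(\Phi'_{t|0}(\mu),\Phi'_{t|0}(\mu')\big)\le\frac{4t(t+1)}{h}(1-h)^t
$$

*for all $t\ge1$ and $\mu,\mu'\in\mathcal P(\mathcal X)$.*

It is noted in [7, footnote 5] that replacing $\kappa_t$ by the predictive law produces a stable model. We replace only a fraction $h$ of $\kappa_t$. The predictive law comes from a prior whose likelihood is within a polynomial factor of the largest possible at every time. Mixture priors of this kind are a familiar device in universal prediction.

*Proof.* Put $g_t'=g_t+h$, $R_t\alpha=g'_t\,(\kappa_t\alpha)$ and $R_{t|0}=R_t\cdots R_1$. The number $H_t=\sup_x|R_{t|0}\delta_x|$ is positive and finite. Choose $x_t$ with $|R_{t|0}\delta_{x_t}|\ge H_t/2$, and let

$$
\gamma_0=\sum_{t\ge1}\frac{\delta_{x_t}}{t(t+1)}\in\mathcal P(\mathcal X),\qquad\gamma_t=R_{t|0}\gamma_0 .
$$

Then, for every $\mu\in\mathcal P(\mathcal X)$,

$$
|R_{t|0}\mu|\le H_t\le2t(t+1)|\gamma_t|.\tag{5.1}
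$$

Define $\mathcal S'=\{\pi_0,\kappa',g'\}$ by

$$
\kappa'_t(\cdot|x)=(1-h)\kappa_t(\cdot|x)+h\,\frac{\kappa_t\gamma_{t-1}}{|\gamma_{t-1}|}.
$$

Its potentials are positive, so $\mathcal S'\in\mathfrak M$, and $D_{\mathfrak M}(\mathcal S,\mathcal S')\le2h$. We have

$$
Q'_t\alpha=(1-h)R_t\alpha+h\frac{|\alpha|}{|\gamma_{t-1}|}\gamma_t,
$$

and in particular $Q_t'\gamma_{t-1}=\gamma_t$. Induction on $t$ therefore gives

$$
Q'_{t|0}\mu=(1-h)^tR_{t|0}\mu+b_t\gamma_t,\qquad h=b_1\le b_2\le\cdots,
$$

where $b_t$ may depend on $\mu$. By (2.2) and (5.1),

$$
D_{tv}\Big(\Phi'_{t|0}(\mu),\frac{\gamma_t}{|\gamma_t|}\Big)\le\frac{(1-h)^t|R_{t|0}\mu|}{h|\gamma_t|}\le\frac{2t(t+1)}{h}(1-h)^t .
$$

The same bound holds for $\mu'$, and the triangle inequality concludes. $\square$

## 6. Uniform approximation over time

We return to the setting of Theorem 4.5. Write $p_t=\pi_t(C_t^n)$, which is positive for $t\ge1$ because $\pi_t$ has a positive density with respect to $\lambda$. The *reshaped* model $\tilde{\mathcal S}^n=\{\pi_0,\tilde\kappa^n,g^n\}$ of [7, Section 6] has $\tilde\kappa^n_1=\kappa_1$ and

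$$
\tilde\kappa^n_t(\cdot|x)=p_{t-1}\kappa_t(\cdot|x)+\rho_t,\qquad\rho_t=\kappa_t\big(\mathbf 1_{\bar C^n_{t-1}}\pi_{t-1}\big),\qquad t\ge2.
$$

Denote its filter by $\tilde\pi_t^n$, and let $C_0^n$ be any sets increasing to $\mathcal X$.

**Theorem 6.1.** *Let $\mathcal S\in\mathfrak R$ and let the balls satisfy Assumption 4.4.*

*(i) The model $\tilde{\mathcal S}^n$ is stable for every $n\ge1$.*

*(ii) For $t\ge1$ we have $\tilde\pi_t^n=\pi_t(\cdot\,|\,C_t^n)$, and so $D_{tv}(\tilde\pi^n_t,\pi_t)=1-p_t$.*

*(iii) Suppose also that the kernels have Lebesgue densities $q_t(x|x')\le K'<\infty$, and let $m_t^n$ be the infimum of $q_t$ on $C_t^n\times C_{t-1}^n$. Assume that there are $\theta_n\to0$ and $G>0$ such that, for all large $n$ and all $t\ge1$,*

$$
\int_{\bar C_t^n}g_t\,dx\le\theta_nm_t^n,\tag{6.1}
$$

$$
\int_{\mathcal X}g_t\,dx\ge G.\tag{6.2}
$$

*Then $\sup_{t\ge1}D_{tv}(\tilde\pi_t^n,\pi_t)\to0$ as $n\to\infty$.*

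*Proof.* (i) For $t\ge2$ we have $\tilde Q_t^n\delta_x=p_{t-1}Q_t^n\delta_x+g_t^n\rho_t$, which is nonzero and concentrated on $C_t^n$. The bounds (3.1) from the proof of Theorem 4.5 therefore remain valid, with the same $\varepsilon_t$ and with $\Lambda_t$ replaced by $p_{t-1}\Lambda_t+g_t^n\rho_t$. Theorem 3.1 applies.

(ii) The identity $\tilde\kappa_t^n\tilde\pi^n_{t-1}=\kappa_t\pi_{t-1}$ holds for $t=1$. If it holds at time $t$, multiplying by $\mathbf 1_{C_t^n}g_t$ and normalising gives $\tilde\pi_t^n=\pi_t(\cdot\,|\,C_t^n)$. Then

$$
\tilde\kappa^n_{t+1}\tilde\pi^n_t=\kappa_{t+1}(\mathbf 1_{C_t^n}\pi_t)+\rho_{t+1}=\kappa_{t+1}\pi_t,
$$

which is the identity at time $t+1$.

(iii) Take $n$ so large that (6.1) holds, $K'\theta_n\le G/8$, and $p_0=\pi_0(C_0^n)\ge1/2$. Since $m_t^n\le K'$, conditions (6.1) and (6.2) give $\int_{C_t^n}g_t\,dx\ge G/2$. With $Z_t=|Q_t\pi_{t-1}|>0$, we obtain

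$$
Z_t(1-p_t)\le K'\theta_nm_t^n,\qquad Z_t\ge p_{t-1}m_t^nG/2.
$$

Hence $p_{t-1}(1-p_t)\le2K'\theta_n/G$. If $p_{t-1}\ge1/2$, it follows that $1-p_t\le4K'\theta_n/G\le1/2$. By induction this bound holds for every $t\ge1$, and (ii) concludes. $\square$

**Remark 6.2.** Part (i) removes the hypothesis $\inf_tp_t>0$ from [7, Theorem 6.6]. Condition (6.1) is the tail condition of [7, Lemma 6.7 and Theorem 6.8]. Condition (6.2) does not appear in those statements, but the proof of the lemma uses the stronger bound $\int_{C_t^n}g_t\,dx\ge1/2$. Some such condition is needed, as Appendix A shows.

## 7. Conclusions

For models in $\mathfrak R$ and balls satisfying Assumption 4.4, stability of the truncated filters follows from a triangle inequality and the inclusion $F_{j-1}\subseteq\varepsilon_j\nu_j+(1-\varepsilon_j)F_j$. The same inclusion covers the reshaped models. The density of stable models in $\mathfrak M$ is a separate fact, which requires neither truncation nor regularity.

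## Appendix A. Condition (6.2) cannot be omitted

Let $\mathcal X=\mathbb R$ and $\kappa_t(\cdot|x)=\lambda=\mathcal N(0,1)$, with Lebesgue density $\varphi$. Then $\mathsf k_t\equiv1$ and $a_t\equiv0$. Assumptions 4.1–4.4 hold with

$$
\mathsf s_t(r)=e^{-r},\quad\upsilon_t=1/t,\quad\ell_t=0,\quad r_t=\sqrt{\log(t+1)},\quad I=\{2,3,\dots\}.
$$

These choices also meet the conditions of [7, Section 4.2]. Here $m_t^n=\varphi(nr_t)$, and for each fixed $t$,

$$
w_t(n):=\frac1{\varphi(nr_t)}\int_{|x|>nr_t}e^{-(x-t)^2}dx\longrightarrow0\qquad(n\to\infty).
$$

Choose $c_t\in(0,1]$ with $c_t\sup_nw_t(n)\le1/t$, and let $g_t(x)=c_te^{-(x-t)^2}$. Then $\theta_n=\sup_tc_tw_t(n)\to0$, so (6.1) holds.

However, $\pi_t=\mathcal N(2t/3,1/3)$ whatever the constants $c_t$. Thus $\pi_t(C_t^n)\to0$ as $t\to\infty$, for every $n$. By Theorem 6.1(ii), $\sup_tD_{tv}(\tilde\pi_t^n,\pi_t)=1$ for every $n$.
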